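# Pricing Mobile Social Services with Network Externality: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider can sell a wireless device and its social service separately, as a bundle, or through a hybrid menu. Wang, Duan and Zhang gave rules for this choice in two models with uniformly distributed users, linear service quality and provider-preferred equilibria. This paper gives short, self-contained proofs in the same models. For connectivity sharing, one completed square yields both of their comparison theorems for all costs outside the triangle $c_1>0.94$, $c_1+c_2\le1$, where $c_1,c_2\in[0,1]$ are the device and service costs. An exception is necessary: both theorems are false as printed, and fail at $(c_1,c_2)=(0.949,0.05)$. They hold for all costs if the device is never sold at a loss. For content sharing, one integration by parts shows that hybrid pricing degenerates to bundled pricing when $c_1+c_2\le1$ and the externality degree satisfies $\lambda>(2+c_1+c_2)^2/8$. This region contains the original one, $\lambda>3/2$ and $4c_1+c_2<1$.

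**Index Terms:** Mobile social services, network externality, bundled pricing, hybrid pricing.

## 1 Introduction

Many wireless devices come with a service that improves as more people take part. A home router can join a community WiFi network whose coverage grows with each router sold. A smart watch can run a fitness application whose shared content grows with each subscriber. In both cases, the price of one product changes what users will pay for the other.

Wang, Duan and Zhang [1] model these two markets and ask two questions. The first is which of separate, bundled and hybrid pricing is best for connectivity sharing. Their Theorems 3.1 and 3.2 answer it in terms of the device cost $c_1$ and the service cost $c_2$, under the standing assumption $c_2\ge0.05$. They first solve each pricing problem, which takes a root analysis of a cubic, two branches of bundle demand, and four cases of hybrid demand [1, Appendices A–C]. The final comparison of profits is not written out.

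The second question is when a content sharing provider should drop the device-only option. Their Proposition 4.2 gives a sufficient condition on the costs and the externality degree $\lambda$. Its proof splits into two price regimes and maximizes a derivative over the device price in each [1, Appendix E].

We answer both questions in the same models, without solving a demand fixed-point equation or splitting into price regimes. The contributions are as follows.

- *A short proof of the connectivity sharing rules.* In Section 3, we bound the profit of separate pricing by completing one square, so its optimal prices are never needed. Both theorems follow outside the triangle $c_1>0.94$, $c_1+c_2\le1$. In particular, they hold whenever $c_2\ge0.06$, and for every $c_2$ when $c_1\le0.94$.

- *A short proof of a stronger content sharing rule.* In Section 4, one formula for the profit derivative covers all prices. Its sign shows that bundling is optimal if $c_1+c_2\le1$ and $\lambda>(2+c_1+c_2)^2/8$. This implies [1, Proposition 4.2].

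- *A correction.* Theorems 3.1 and 3.2 of [1] cannot be proved verbatim, because both fail at some costs with $c_2=0.05$. Section 5 gives a counterexample and identifies exactly the device costs at which each rule holds for all $c_2$. It also proves both rules for all costs when the device is priced at or above cost. Finally, it shows that the informal content sharing condition in the abstract of [1] needs a further hypothesis.

We close with related work. We know of no proof of these rules other than the arguments in [1]. Afrasiabi and Guérin [2] study the pricing of user-provided connectivity. Prasad, Venkatesh and Mahajan [3] compare bundling strategies under network externality, and Pang and Etzion [4] do so for a product with a complementary online service. Adachi, Ebina and Hanazono [5] treat a base good and an add-on with uniform valuations. Conditions for pure bundling in screening models appear in [6], [7]. We use no theorem from these papers, but we do borrow three ideas. Treating quantities as the decision variables is standard in monopoly pricing (e.g., [8]). The effective service price in Section 4, and the plan of proving that profit is monotone in it, come from [1, Appendix E]. Integration by parts is a standard tool in multiproduct pricing (e.g., [9]). The simplification here comes from identities (3) and (9) and the bounds drawn from them.

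## 2 System Model

We use the models of [1]. A monopoly provider faces a unit mass of users and has unit costs $c_1,c_2\ge0$. The device, the service and the bundle have nonnegative prices $p_1,p_2,p_{12}$ and demands $D_1,D_2,D_{12}$. Separate pricing offers the device and the service. Bundled pricing offers only the bundle. Hybrid pricing offers the device and the bundle. The respective profits are

$$
\begin{aligned}
\Pi_s&=(p_1-c_1)D_1+(p_2-c_2)D_2,\\
\Pi_b&=(p_{12}-c_1-c_2)D_{12},\\
\Pi_h&=(p_1-c_1)D_1+(p_{12}-c_1-c_2)D_{12}.
\end{aligned}
$$

A user's utility is the sum of the values of the goods bought, minus the payment. Buying nothing gives utility zero. The values depend on the type of service.

- In the *connectivity sharing model*, a user's mobility $\alpha$ is uniform on $[0,1]$. The device is worth $1-\alpha$ and the service is worth $\alpha D_s$. Here $D_s$ is the mass of device owners, including bundle buyers. Costs and separate prices lie in $[0,1]$.

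- In the *content sharing model*, the device is worth $R_1$ and the service is worth $R_2+\lambda D_{12}$, where $\lambda\ge0$. The variables $R_1$ and $R_2$ are independent and uniform on $[0,\bar\theta]$ and $[0,1]$. The service requires the device, so only bundled and hybrid pricing apply. We allow any $\bar\theta>0$, whereas [1] takes $\bar\theta\ge1$.

The provider first announces prices. Users then play an equilibrium: each chooses a best option given the demands, and these choices reproduce the demands. As in [1, Section 3.2], the provider's preferred equilibrium is selected, including the choices of indifferent users. We write $\Pi_s^*,\Pi_b^*,\Pi_h^*$ for the optimal profits, and $v^+=\max(v,0)$.

## 3 Pricing Choice for Connectivity Sharing Services

Throughout this section, let

$$
a=1-c_1,\qquad b=a-\frac{a^2}{4}=\frac{(1-c_1)(3+c_1)}{4}.
$$

Selling only the device earns at most $a^2/4$, and we measure each strategy against this benchmark. The exceptional set of costs is

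$$
E=\{(c_1,c_2):\ c_1>0.94,\ c_1+c_2\le1\}. \tag{1}
$$

It contains no pair with $c_2\ge0.06$.

### 3.1 Separate Pricing

**Lemma 3.1.** The optimal profit $\Pi_s^*$ is the maximum of

$$
S(x,y)=x(a-x)+y\big(x(1-y)-c_2\big) \tag{2}
$$

over $0\le x\le1$ and $0\le y\le\frac12$.

**Proof:** Let $x=D_1=1-p_1$ and $y=D_2$. Every service buyer has $\alpha x\ge p_2$, so $p_2\le x(1-y)$ if $y>0$. Hence the profit is at most $S(x,y)$. The prices $p_1=1-x$ and $p_2=x(1-y)$ attain this value. Replacing any $y>\frac12$ by $\frac12$ does not decrease $S$. ∎

Define $g(z)=z^2+az-2z^3$ and $\varphi(a)=\max_{z\ge0}g(z)$.

**Proposition 3.1.** For all costs,

$$
\frac{a^2}{4}\ \le\ \Pi_s^*\ \le\ \frac{a^2}{4}+\frac12\big(\varphi(a)-c_2\big)^+ .
$$

Moreover, $\varphi(a)\le b$ if $c_1\le0.94$.

**Proof:** The lower bound is $S(a/2,0)$. The upper bound follows from $0\le y\le\frac12$ and the identity

$$
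S(z^2,y)=\frac{a^2}{4}+y\big(g(z)-c_2\big)-\Big(z^2-\frac a2-zy\Big)^2 . \tag{3}
$$

The function $g$ is maximized at $z_a=(1+\sqrt{1+6a})/6$, which gives

$$
\varphi(a)=\frac{1+9a+(1+6a)^{3/2}}{54}.
$$

Thus $\varphi(a)-b$ is convex in $a$, and it suffices to check the endpoints of $[0.06,1]$. At $a=0.06$ we have $\varphi<3.14/54<0.0591=b$. At $a=1$ we have $\varphi<29/54<3/4=b$. ∎

### 3.2 Bundled Pricing and Pricing Comparison

**Proposition 3.2.** For all costs, $\Pi_b^*=(a-c_2)^+$.

**Proof:** No user values the bundle above $1$, so each sale earns at most $a-c_2$. Under full coverage every user values it at exactly $1$, so $D_{12}=1$ is an equilibrium at $p_{12}=1$. A higher price sells nothing and earns zero. ∎

**Theorem 3.1.** Let $(c_1,c_2)\notin E$. If

$$
\frac{(1-c_1)(3+c_1)}{4}>c_2,
$$

then $\Pi_b^*>\Pi_s^*$. Otherwise $\Pi_s^*\ge\Pi_b^*$.

**Proof:** We have $\Pi_b^*=(a^2/4+b-c_2)^+$. If $c_2\ge b$, this is at most $a^2/4\le\Pi_s^*$. If $c_2<b$, then $c_1+c_2\le1$, so $c_1\le0.94$ by (1). Proposition 3.1 then gives $\Pi_b^*-\Pi_s^*\ge\frac12(b-c_2)>0$. ∎

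The factor $\frac12$ has a simple meaning. A fall in the service cost benefits the bundling provider on every user, while separate pricing serves at most half of them.

### 3.3 Hybrid Pricing and Pricing Comparison

**Proposition 3.3.** If $c_2\le a$, then $\Pi_h^*=a-c_2+c_2^2/4$, attained at $p_1=1-c_2/2$ and $p_{12}=1$. If $c_2>a$, then $\Pi_h^*=a^2/4$, and an optimal menu sells no bundles.

**Proof:** Bundle buyers pay at most $1$. Device-only buyers have $\alpha\le1-p_1$, so they pay at most $1-D_1$. Every equilibrium therefore satisfies

$$
\Pi_h\le(a-D_1)D_1+(a-c_2)D_{12},\qquad D_{12}\le1-D_1. \tag{4}
$$

If $c_2\le a$, then (4) gives

$$
\Pi_h\le a-c_2+D_1(c_2-D_1)\le a-c_2+c_2^2/4 .
$$

At the stated prices and full coverage, the bundle gives utility $0$ and the device gives $c_2/2-\alpha$. So $D_1=c_2/2$, $D_{12}=1-c_2/2$ is an equilibrium, and it attains the bound.

If $c_2>a$, then (4) gives $\Pi_h\le a^2/4$, strictly if $D_{12}>0$. Selling only the device at price $1-a/2$ attains $a^2/4$. ∎

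**Theorem 3.2.** Let $(c_1,c_2)\notin E$. If $c_1+c_2\le1$, hybrid pricing is optimal among the three strategies. It is then strictly better than bundled pricing when $c_2>0$, and strictly better than separate pricing when $c_1+c_2<1$. If $c_1+c_2>1$, separate pricing is optimal.

**Proof:** If $c_2>a$, then $\Pi_b^*=0\le\Pi_h^*=a^2/4\le\Pi_s^*$.

If $c_2\le a$, then $\Pi_h^*-\Pi_b^*=c_2^2/4$. Also $c_1\le0.94$ by (1), so $\varphi(a)\le b\le a$. Proposition 3.1 gives

$$
\Pi_h^*-\frac{a^2}{4}=(a-c_2)\Big(1-\frac{a+c_2}{4}\Big)\ \ge\ \frac{a-c_2}{2}\ \ge\ \Pi_s^*-\frac{a^2}{4}. \tag{5}
$$

The first inequality is strict when $c_2<a$. ∎

## 4 Pricing Choice for Content Sharing Services

Write $c=c_1+c_2$. Bundled pricing is the special case of hybrid pricing with a prohibitive device price. Conversely, a hybrid equilibrium with $D_1=0$ remains an equilibrium when the device-only option is removed. It is therefore enough to compare equilibria with $D_1>0$ against those with $D_1=0$.

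### 4.1 Demand and Profit under Hybrid Pricing

Take a hybrid equilibrium with $D_1>0$. Following [1, Appendix E], let $\sigma=p_{12}-p_1-\lambda D_{12}$ be the effective service price. A user's three options have utilities

$$
0,\qquad R_1-p_1,\qquad (R_1-p_1)+(R_2-\sigma).
$$

Since $D_1>0$, we have $p_1<\bar\theta$ and $\sigma>0$. All values $\sigma\ge1$ give $D_{12}=0$ and the same profit, so we may assume $\sigma\le1$.

Now fix $p_1$ and let $t=1-\sigma$ vary over $[0,1]$. For $s\ge0$, define

$$
f(s)=\Pr(R_1\ge p_1-s)=1-\frac{(p_1-s)^+}{\bar\theta}.
$$

Up to ties of measure zero, a user buys the device alone when $R_2<\sigma$ and $R_1\ge p_1$. A user buys the bundle when $s=R_2-\sigma\ge0$ and $R_1\ge p_1-s$. Hence

$$
D_1=(1-t)f(0),\qquad D_{12}=D(t):=\int_0^t f(s)\,ds. \tag{6}
$$

For every $t\in[0,1]$, these demands form an equilibrium at the bundle price $p_{12}=p_1+1-t+\lambda D(t)$. The profit is

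$$
\Pi(t)=(p_1-c_1)(1-t)f(0)+\big(p_1+1-t+\lambda D(t)-c\big)D(t). \tag{7}
$$

The equilibrium we started from has $t<1$, while $t=1$ is a bundled outcome.

**Lemma 4.1.** For $0\le t\le1$,

$$
\Pi'(t)=t-3D(t)+\big(1-c+2\lambda D(t)\big)f(t)+c_1f(0). \tag{8}
$$

**Proof:** Differentiating (7) gives

$$
\Pi'(t)=\big[(p_1-t)f(t)-p_1f(0)\big]-D(t)+\big(1-c+2\lambda D(t)\big)f(t)+c_1f(0).
$$

The function $f$ is continuous and piecewise linear, and $(p_1-s)f'(s)=1-f(s)$ for $s\ne p_1$. Integrating this by parts over $[0,t]$ evaluates the bracket:

$$
(p_1-t)f(t)-p_1f(0)=t-2D(t). \tag{9}
$$

Substituting gives (8). ∎

### 4.2 Comparison of Bundled and Hybrid Pricing

**Theorem 4.1.** Suppose that

$$
c_1+c_2\le1\qquad\text{and}\qquad\lambda>\frac{(2+c_1+c_2)^2}{8}.
$$

Then every hybrid equilibrium with $D_1>0$ earns strictly less than some bundled equilibrium. Thus hybrid pricing degenerates to bundled pricing, and $\Pi_h^*=\Pi_b^*$. In particular, this holds when $\lambda>\frac32$ and $4c_1+c_2<1$.

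**Proof:** Let $0<t\le1$ and write $D=D(t)$. Since $f$ is nonnegative and nondecreasing, $f(t)\ge D/t\ge D$. As $c\le1$, (8) gives

$$
t\,\Pi'(t)\ \ge\ t^2-(2+c)\,tD+2\lambda D^2 .
$$

This quadratic form in $(t,D)$ is positive definite, because $(2+c)^2<8\lambda$. Hence $\Pi(t)<\Pi(1)$ for every $t\in[0,1)$.

For the last claim, $4c_1+c_2<1$ implies $c<1$, and so $(2+c)^2/8<\frac98<\frac32$. ∎

Proposition 4.2 of [1] also says that a larger $\lambda$ favors bundling, which is argued there at a fixed device price. This follows from (7) for all costs. The gain $\Pi(1)-\Pi(t)$ is affine in $\lambda$, with slope $D(1)^2-D(t)^2\ge0$. So if bundling is best for a given $p_1$ and $\lambda$, it remains best for that $p_1$ at every larger $\lambda$.

## 5 Scope of the Results

The proofs above do not depend on this section, which explains why their hypotheses differ from those in [1].

### 5.1 Exceptional Costs for Connectivity Sharing Services

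**Proposition 5.1.** The conclusions of Theorems 3.1 and 3.2 both fail at $(c_1,c_2)=(0.949,0.05)$, although this pair satisfies the assumptions of [1].

**Proof:** Here $a=0.051$ and $b=0.05034975$, so $c_2<b<a$. The two rules would select bundled and hybrid pricing, respectively. By Propositions 3.2 and 3.3, $\Pi_b^*=0.001$ and $\Pi_h^*=0.001625$. However, the separate prices $p_1=0.88$ and $p_2=0.084$ give $D_1=0.12$ and $D_2=0.3$. They earn

$$
-0.069\cdot0.12+0.034\cdot0.3=0.00192,
$$

which exceeds both. ∎

In this example the provider sells the device at a loss to build coverage. The next result shows that every failure is of this kind, and that the constant $0.94$ is nearly the best possible.

**Proposition 5.2.**

1. If the provider must choose $p_1\ge c_1$, the conclusions of Theorems 3.1 and 3.2 hold for all $(c_1,c_2)\in[0,1]^2$.
2. Without this restriction, fix $c_1<1$. The conclusion of Theorem 3.1 holds for all $c_2\in[0,1]$ if and only if $\varphi(a)\le b$. The conclusion of Theorem 3.2 holds for all $c_2\in[0,1]$ if and only if $\varphi(a)\le a$.

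Appendix A contains the proof. Numerically, the cutoffs in part 2 are $c_1\approx0.9420$ and $c_1\approx0.9433$. Lemma 3.1 and Propositions 3.2 and 3.3 remain valid in $E$, so they determine the best strategy at any given pair of costs there.

### 5.2 Average Device Valuation in Content Sharing Services

The abstract of [1] describes the condition for degeneration as $\lambda$ exceeding the average device valuation $\bar\theta/2$. This differs from the formal statement in [1, Proposition 4.2], and it is not sufficient on its own.

**Proposition 5.3.** If $c\le1$ and $\bar\theta\ge(2+c)^2/4$, then $\lambda>\bar\theta/2$ implies that hybrid pricing degenerates to bundled pricing. The implication fails at $\bar\theta=1$, $\lambda=0.6$, $c_1=0$, $c_2=0.99$.

Appendix B contains the proof. The first statement covers every $\bar\theta\ge1$ when costs are zero, and every $c\le1$ when $\bar\theta\ge9/4$.

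## 6 Conclusions

The pricing rules of [1] follow from two elementary identities. For connectivity sharing, the completed square (3) proves both comparison theorems outside the triangle $E$. Inside $E$ they can fail, but only when separate pricing sells the device at a loss. For content sharing, identity (9) reduces the comparison to the sign of a quadratic form. When $c_1+c_2\le1$, this lowers the sufficient externality threshold from $3/2$ to $(2+c_1+c_2)^2/8$. We do not claim that this threshold is necessary.

## Appendix A: Proof of Proposition 5.2

*Part 1.* The device prices used to attain profits in Section 3 are $1-a/2$ and, when $c_2\le a$, $1-c_2/2$. Both are at least $c_1$. So Propositions 3.2 and 3.3 and the bound $\Pi_s^*\ge a^2/4$ are unaffected by the restriction. The proofs of the two theorems need only one more fact, namely

$$
\Pi_s^*\le\frac{a^2}{4}+\frac12(b-c_2)^+ . \tag{10}
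$$

For $c_1\le0.94$, this follows from Proposition 3.1. For $c_1>0.94$, the restriction gives $z^2=1-p_1\le a<\frac19$ in (3). Since $g'(z)=a+2z(1-3z)\ge0$ on $[0,\frac13]$,

$$
g(z)\le g(\sqrt a)=a-a^{3/2}\le b .
$$

Now (3) gives (10).

*Part 2.* The proofs of Theorems 3.1 and 3.2 use the hypothesis $(c_1,c_2)\notin E$ only to obtain $\varphi(a)\le b$ and $\varphi(a)\le a$, respectively. This proves sufficiency.

For necessity, suppose $\varphi(a)>b$. Then $0<a<0.06$ by Proposition 3.1, so $\frac13<z_a<\frac12$. The number $y=z_a-a/(2z_a)$ lies in $(0,\frac12)$ and makes the square in (3) vanish. Therefore

$$
\Pi_s^*\ge\frac{a^2}{4}+y\big(\varphi(a)-c_2\big).
$$

For $c_2$ slightly below $b$, the right side exceeds $a^2/4+b-c_2=\Pi_b^*$. So the conclusion of Theorem 3.1 fails.

If $\varphi(a)>a$, then also $\varphi(a)>b$, and the same bound applies. At $c_2=a$ it gives $\Pi_s^*>a^2/4=\Pi_h^*$. So the conclusion of Theorem 3.2 fails. ∎

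## Appendix B: Proof of Proposition 5.3

The first statement follows from Theorem 4.1, since $\lambda>\bar\theta/2\ge(2+c)^2/8$.

For the example, take any bundled equilibrium with demand $D>0$, and put $q=p_{12}-0.6D$. Then $D=\Pr(R_1+R_2\ge q)$, and the profit is $D(q+0.6D-0.99)$.

- If $q\ge1$, then $D=(2-q)^2/2\le\frac12$, so $q=2-\sqrt{2D}\le2-2D$. The profit is at most $D(1.01-1.4D)<0.19$.
- If $q<1$, then $D=1-(q^+)^2/2$, so $q\le\frac32-D$. The profit is at most $D(0.51-0.4D)<0.17$.

A hybrid menu with $p_1=\frac12$ and a prohibitive bundle price earns $\frac14$. Hence $\Pi_h^*>\Pi_b^*$. ∎
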